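# The Arrow of Time from a Bounded Number of Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations ("frames") of a $K$-dimensional non-Gaussian time series are needed to tell whether it is played forwards or backwards. Consider a VAR(1) process with a contractive coefficient matrix $\Phi$ and independent noise coordinates, and let $s=\|\Phi\|_F^2$. For every non-Gaussian noise law with finite moments, $O(K/s)$ frames suffice. If the signal per coordinate is bounded below, this number does not depend on the dimension, although $\Phi$ is unknown, may be dense, and cannot be estimated from so few frames. For sub-Gaussian noise we give an algorithm whose error on $T$ frames is at most $2\exp(-c\min\{T^2s^2/K^2,\,Ts\})$. This exponent is minimax optimal when the noise has a Gaussian convolution factor. In high dimension the evidence for the direction thus grows quadratically with the length of the record. The upper bounds extend to VARMA processes with instantaneous effects and measurement noise, provided each innovation is felt most strongly where it enters. At the boundary of this condition, the required number of frames can jump to order $\log K$.

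## 1. Introduction

This paper asks how long one has to watch a multivariate time series before its direction can be inferred. For linear processes, the direction is visible in the distribution when the noise is non-Gaussian (Weiss, 1975; Chan et al., 2006). Peters et al. (2009) turned this into an algorithm that fits a model in both directions and tests the residuals for independence. Pickup et al. (2014) applied it to videos, and Bauer et al. (2016) proved multivariate identifiability and consistency in fixed dimension. Bauer et al. also observed in simulations that raising the dimension did no harm, despite the additional parameters.

Their algorithm cannot have this property indefinitely. Given at most $K$ linearly independent frames in $\mathbb R^K$, least squares interpolates the data, and the residuals vanish in both directions. Yet a raw video clip has far more pixels than frames. We show that the direction can still be found in this regime, and we determine the optimal error exponent up to constants.

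We are not aware of an earlier dimension-free guarantee or minimax rate for this problem. Wang and Drton (2020) and Oh et al. (2026) study sample sizes for linear non-Gaussian models, but their aim is to recover a sparse graph. The trace method (Janzing et al., 2010; Zscheischler et al., 2011) orients a linear relation between two high-dimensional vectors, possibly from fewer samples than dimensions. It assumes that the mechanism is generic relative to the input covariance, whereas our bounds are uniform over the coefficient matrix. Bhandari (2026) measures irreversibility by a quadratic functional of lagged covariances and removes its bias by cross-fitting. That functional is unchanged by time reversal, so it does not say which direction is the true one.

The main idea is to compare the present frame, after a nonlinear coordinatewise transformation, with the next frame and with the previous one. A cumulant of high order raises the impulse responses to a high entrywise power. This isolates the most recent innovation, which is correlated with the future only. The two cross-covariance matrices therefore have different Frobenius norms, and the difference can be estimated long before the matrices can.

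Several ingredients are borrowed. Entrywise powers of impulse responses are used in blind deconvolution (Giannakis, 1987; Shalvi and Weinstein, 1993). Asymmetric cross-moments are used by Ramsey and Rothman (1996) and Hyvärinen and Smith (2013). That a norm is cheaper to estimate than the parameter is familiar from covariance testing (Cai and Ma, 2013), white noise testing (Li et al., 2019) and regression (Kong and Valiant, 2018). What we add is a functional whose sign is correct throughout the model class, an estimator that works on a single dependent record of bounded length, and the matching exponents.

Section 2 treats VAR processes of order one and Section 3 treats VARMA processes. Section 4 describes the algorithm. Section 5 gives an example in which boundedly many frames do not suffice. The proofs are in Section 6.

### 1.1 Notation and the decision problem

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The entrywise $k$-th power of a matrix is $A^{\circ k}$.

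A *rule* $d$, possibly randomized, maps $T$ frames to "forward" or "backward". For a class $\mathcal C$ of stationary processes, the minimax error is

$$\operatorname{err}(\mathcal C,T)=\inf_d\ \sup_{X\in\mathcal C}\ \max\big\{P(d(X_1,\dots,X_T)\ne\text{forward}),\ P(d(X_T,\dots,X_1)\ne\text{backward})\big\}.$$

Our rates are expressed through

$$\gamma=\gamma(K,T,s)=\min\Big\{\frac{T^2s^2}{K^2},\ Ts\Big\}.$$

Positive constants $c,C$ may change from line to line. They never depend on $K$, $T$ or $s$.

### 1.2 Relation to the univariate case

If $\Phi$ is diagonal, the data consist of $K$ independent univariate series, and it is no surprise that pooling them helps. Our results do not rest on this. Consider

$$\Phi=\begin{bmatrix}0&0\\ B&0\end{bmatrix},\tag{1}$$

where $2B$ is an unknown orthogonal matrix with entries of order $K^{-1/2}$. Every coordinate of the process is then an i.i.d. sequence, and the lagged correlation of any two coordinates is $O(K^{-1/2})$. Nevertheless $\|\Phi\|_F^2=K/8$, and a bounded number of frames reveals the direction.

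## 2. Number of frames for VAR processes of order one

Fix $\rho\in(0,1)$ and a centered law $\nu$ on $\mathbb R$ with finite moments of all orders. For $s>0$, let $\mathcal V(K,s)$ be the class of stationary processes

$$X_t=\Phi X_{t-1}+Z_t\in\mathbb R^K,\qquad \|\Phi\|\le\rho,\qquad \|\Phi\|_F^2\ge s,$$

in which all $Z_{t,l}$ are independent with law $\nu$. Constants in this section depend only on $\nu$ and $\rho$. If $\nu$ is Gaussian, the process with $\Phi=\rho I$ has the same law as its reversal, and no rule beats guessing.

**Theorem 1 (Few frames suffice)** *Let $\nu$ be non-Gaussian.*

*(i) We have $\operatorname{err}(\mathcal V(K,s),T)\le C/\gamma$.*

*(ii) If $\nu$ is sub-Gaussian, then $\operatorname{err}(\mathcal V(K,s),T)\le 2e^{-c\gamma}$.*

Both bounds are attained by Algorithm 1 below, which does not need to know $s$. The exponent in (ii) cannot be improved.

**Theorem 2 (Fewer frames do not suffice)** *Suppose that $\nu=\nu'*\mathcal N(0,\sigma^2)$ for some law $\nu'$ and some $\sigma>0$. Then, for all $K\ge2$, $T\ge1$ and $0<s\le cK$,*

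$$\operatorname{err}(\mathcal V(K,s),T)\ge\tfrac18e^{-C\gamma}.$$

Solving the two bounds for $T$ gives the following.

**Corollary 3** *Under the assumptions of Theorems 1(ii) and 2, the smallest number of frames for which the minimax error is at most $\delta\le1/16$ is of order*

$$\frac{K\sqrt{\log(1/\delta)}+\log(1/\delta)}{s}.$$

When $s$ is proportional to $K$, this is $\sqrt{\log(1/\delta)}+K^{-1}\log(1/\delta)$, and the exponent $\gamma$ is of order $T\min\{T,K\}$. A bivariate series then needs about $\log(1/\delta)$ frames, while a high-dimensional one needs only the square root of that. Informally, every *pair* of frames contributes a fixed amount of evidence until $T$ reaches $K$.

## 3. Number of frames for VARMA processes of higher order

We now consider causal linear processes observed with noise,

$$X_t=\sum_{j\ge0}\Psi_jZ_{t-j}+N_t.\tag{2}$$

All scalar variables $Z_{t,l}$ and $N_{t,l}$ are independent and centered. Their laws may depend on $l$ but not on $t$, and $N_t=0$ is allowed. Put $\Psi_j=0$ for $j<0$. For a fixed integer $p\ge1$, define the signal

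$$s=\sum_{h=1}^p\|\Psi_h\|_F^2,$$

which we assume to be positive. We fix an integer $r\ge3$, numbers $\rho,\theta\in(0,1)$ and positive numbers $M,\mu,\kappa,\bar\kappa$, and assume the following.

- **(A1) Stability.** $\|\Psi_j\|\le M\rho^j$ for $j\ge0$, and $\|\Psi_j\|_F\le M\rho^j\sqrt s$ for $j\ge1$.
- **(A2) Innovations are strongest where they enter.** The diagonal entries of $\Psi_0$ equal one. All other entries of $\Psi_0,\Psi_1,\dots$ have modulus at most $\theta$.
- **(A3) Non-Gaussianity.** The moments of order $2r$ of all $Z_{t,l}$ and $N_{t,l}$ are at most $\mu$. The diagonal matrix $D$ of $r$-th cumulants of $Z_{t,1},\dots,Z_{t,K}$ satisfies $\|D\|\le\bar\kappa$ and $\sum_{h=1}^p\|\Psi_hD\|_F^2\ge\kappa^2s$.
- **(A4) The order $r$ is high enough.** $5\sqrt p\,M^2\bar\kappa\,\theta^{r-3}\le(1-\rho)\kappa$.

For a VARMA process with both orders at most $p$ and autoregressive matrices $\Phi_i$, we have $\Psi_j=\sum_{i=1}^p\Phi_i\Psi_{j-i}$ for $j>p$. Hence (A1) holds, with a suitable $M$, if $\Psi_0,\dots,\Psi_p$ have bounded norms and the $j$-th power of the companion matrix has norm $O(\rho^j)$. Neither contractivity nor invertibility of the moving average part is required. Assumption (A3) is an average condition, so many noise coordinates may be Gaussian.

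**Theorem 4** *Assume (A1)–(A4). There are tuning parameters for Algorithm 1 such that the following holds for either direction of the input.*

*(i) Version (a) errs with probability at most $C/\gamma$.*

*(ii) If all $Z_{t,l}$ and $N_{t,l}$ are sub-Gaussian with a common constant, version (b) errs with probability at most $2e^{-c\gamma}$.*

*The tuning parameters and $c,C$ depend only on the constants in the assumptions.*

## 4. Algorithm

Let $\omega=e^{2\pi\mathrm i/r}$. For $x\in\mathbb R^r$ and a parameter $\lambda\ge1$, put

$$\zeta(x)=\sum_{k=0}^{r-1}\omega^kx_k,\qquad f(x)=\operatorname{Re}\big(\zeta(x)^{r-1}\big)\,e^{-|\zeta(x)|^2/\lambda^2}.$$

Roots of unity turn moments of independent copies into cumulants, a device due to Good (1975). The exponential factor makes $f$ and all its derivatives bounded. A cyclic shift of the arguments multiplies $\zeta$ by $\omega$, and $\omega^{r-1}\neq1$. Hence $f$ has mean zero whenever its arguments are i.i.d. We apply $f$ to $r$ vectors coordinate by coordinate.

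**Lemma 5 (The feature sees mainly the future)** *Assume (A1)–(A4). Let $X^{(0)},\dots,X^{(r-1)}$ be independent copies of (2), and let*

$$C_h=E\big[f(X_t^{(0)},\dots,X_t^{(r-1)})\,(X^{(0)}_{t+h})^\top\big].$$

*If $\lambda$ is a sufficiently large constant, then $\|C_h\|_F\le C\sqrt s$ for $1\le|h|\le p$, and*

$$\sum_{h=1}^p\big(\|C_h\|_F^2-\|C_{-h}\|_F^2\big)\ge\tfrac12\kappa^2s.$$

The algorithm estimates twice this difference. Separate stretches of the record stand in for the independent copies.

---

**Algorithm 1** Finding the direction from few frames

**Input:** frames $y_1,\dots,y_T$ and parameters $p,r,\lambda$. Version (b) also uses $\tau$ and $L$.

1. In version (b), add independent $\mathcal N(0,\tau^2)$ noise to every entry of the input.
2. Let $n=\lfloor T/(20r)\rfloor$. If $n<p$, guess. Otherwise define blocks $y^{(k)}_t=y_{5nk+2n+t}$ for $0\le k<4r$ and $1-p\le t\le n+p$.
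3. For $g=0,1,2,3$ and $1\le|h|\le p$, let $F^g$ and $Y^g_h$ be the $K\times n$ matrices whose $t$-th columns are $f(y_t^{(gr)},\dots,y_t^{(gr+r-1)})$ and $y^{(gr)}_{t+h}$.
4. Stacking vertically over $h$ in the last two matrices, form
$$A_1=\begin{bmatrix}F^0\\F^2\end{bmatrix},\quad A_2=\begin{bmatrix}F^1\\-F^3\end{bmatrix},\quad A_3=\begin{bmatrix}Y_h^0\\Y_h^2\end{bmatrix}_h,\quad A_4=\begin{bmatrix}\operatorname{sgn}(h)Y_h^1\\-\operatorname{sgn}(h)Y_h^3\end{bmatrix}_h.$$
5. In version (b), truncate the singular values of each $A_j$ at $L\sqrt{K+n}$.
6. Compute $S=n^{-2}\langle A_1^\top A_2,\ A_3^\top A_4\rangle$. Return "forward" if $S>0$ and "backward" otherwise.

---

**Remark 6**

- We also have $S=n^{-2}\langle A_1A_3^\top,A_2A_4^\top\rangle$. Using the cheaper of the two forms, the cost is $O(KT\min\{K,T\})$.
- The inner product of two frames at distance $n$ can have a mean of order $K\rho^n$. Discarding nearby pairs of frames, as in Wang and Shao (2020), would control this only for gaps of order $\log K$. The minus signs in Step 4 cancel these means exactly, by stationarity.
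- Steps 1 and 5 serve only to obtain the exponential bound.

## 5. An example on the boundary

One might suspect that (A2) merely excludes processes whose direction is not identifiable. The following example shows that it does more.

Take six coordinates indexed by a level $k\in\mathbb Z/3\mathbb Z$ and a sign $e\in\{+,-\}$. With independent uniform $\pm1$ innovations, let

$$X_t^{k,e}=Z_t^{k,e}+e\,\big(Z_{t-1}^{k-1,+}+Z_{t-1}^{k-1,-}\big).\tag{3}$$

Since $X^{k,+}_t+X^{k,-}_t=Z^{k,+}_t+Z^{k,-}_t$, this is a VAR(1) process with $\Phi^2=0$. For $K\ge12$, take $\lfloor K/12\rfloor$ independent copies of (3). Fill the remaining coordinates with i.i.d. variables distributed as a sum of three independent signs. Let $\mathcal E_K$ consist of all coordinate permutations of the resulting process.

**Proposition 7 (At $\theta=1$, order $\log K$ frames are necessary and sufficient)** *With absolute constants,*

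$$\tfrac12-C\,8^{6T}K^{-1/2}\le\operatorname{err}(\mathcal E_K,T)\le CK^3e^{-cT}.$$

Now replace $\Phi$ by $\theta\Phi$ for any fixed $\theta\in(0,1)$. No even cumulant of a random sign vanishes, so (A1)–(A4) hold for a large even $r$, with $\bar\kappa=3\kappa$ and $s$ proportional to $K$. By Theorem 4, a bounded number of frames then suffices.

## 6. Proofs

We use the Schur test: a matrix whose absolute row and column sums are at most $a$ has operator norm at most $a$. For the Efron–Stein inequality and for concentration under log-Sobolev inequalities, see Boucheron et al. (2013).

### 6.1 Proof of Theorem 1

**Proof** If only finitely many cumulants of $\nu$ were nonzero, its characteristic function would be the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), $\nu$ would then be Gaussian. We can therefore choose $r\ge3$ such that the $r$-th cumulant $\kappa_r$ is nonzero and $5\rho^{r-5}\le1-\rho$.

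With $\Psi_j=\Phi^j$, assumptions (A1)–(A4) hold for $p=1$, $M=1/\rho$, $\theta=\rho$ and $\kappa=\bar\kappa=|\kappa_r|$. Since $\gamma$ increases with $s$, the claim follows from Theorem 4. ∎

### 6.2 Proof of Theorem 2

**Proof** Let $m=\lfloor K/2\rfloor$, and let $v$ be the variance of $\nu$. Take $\Phi$ as in (1) with an $m\times m$ matrix $B$, adding a zero row and column if $K$ is odd. Call $B$ *admissible* if $\|B\|\le\rho$ and $\|B\|_F^2\ge s$.

Let $U\in\mathbb R^{m\times T}$ contain the first $m$ coordinates of $Z_0,\dots,Z_{T-1}$. The next $m$ coordinates of $X_1,\dots,X_T$ can be written as $V+W$, with $V=BU+\sigma G$. Here $G$ and $W$ have i.i.d. entries with laws $\mathcal N(0,1)$ and $\nu'$. Given a prior on $B$, let $P$ be the joint law of all these variables.

*Reduction.* It suffices to find another joint law $Q$ such that the frames are i.i.d. under $Q$, $Q(B\text{ admissible})\ge5/6$, and $\mathrm{KL}(Q\|P)\le C\gamma$.

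Indeed, under $Q$ the record and its reversal have the same law. For any rule, one of the two error events thus has $Q$-probability at least $1/2$. Its intersection $H$ with $\{B\text{ admissible}\}$ has $Q(H)\ge1/3$. Data processing gives

$$\mathrm{KL}(Q\|P)\ge Q(H)\log\frac1{P(H)}-\log2 .$$

Hence $P(H)\ge\frac18e^{-3\mathrm{KL}(Q\|P)}$, and $P(H)$ is at most the worst-case error of the rule.

Put $\beta^2=10^5s/m^2$. We distinguish two cases.

*Case 1: $\beta^2Tv>\sigma^2$.* Here $Ts\le C\gamma$. Take the fixed matrix $B=\sqrt{s/m}\,I$, which is admissible for $s\le cK$. Under $Q$, let $V=\sigma G$. Then $\mathrm{KL}(Q\|P)=Tsv/(2\sigma^2)\le C\gamma$, where we regard both as laws of $B$, $V$, $W$ and the innovations of the other coordinates. We use the same convention in Case 2.

*Case 2: $\beta^2Tv\le\sigma^2$.* Here $T^2s^2/K^2\le C\gamma$. Under $P$, let $B$ have i.i.d. $\mathcal N(0,\beta^2)$ entries. Given $U$, the rows of $V$ are then independent $\mathcal N(0,\Sigma)$ with $\Sigma=\sigma^2I+\beta^2U^\top U$.

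Under $Q$, let $V$ have i.i.d. $\mathcal N(0,a)$ entries with $a=\sigma^2+\beta^2mv$, independently of $W$ and of the innovations of the other coordinates. Draw $B$ from its $P$-conditional law given $(U,V)$. The frames are i.i.d. under $Q$.

Apply $x-1-\log x\le(x-1)^2/x$ to the eigenvalues of $a\Sigma^{-1}$. Since $a\ge\sigma^2$ and $\Sigma\succeq\sigma^2I$, we get

$$\mathrm{KL}(Q\|P)\le\frac{m}{2\sigma^4}E\|\Sigma-aI\|_F^2=\frac{m\beta^4}{2\sigma^4}E\|U^\top U-mvI\|_F^2\le C\beta^4m^2T^2\le C\gamma .$$

It remains to check admissibility. Given $U$ and a row $x$ of $V$, the corresponding row of $B$ is Gaussian with covariance $\Lambda_0=(\beta^{-2}I+\sigma^{-2}UU^\top)^{-1}$ and mean $\sigma^{-2}\Lambda_0Ux$. Under $Q$ and given $U$, the rows of $B$ are therefore independent $\mathcal N(0,\Lambda)$, where

$$\Lambda_0\preceq\Lambda=\Lambda_0+a\sigma^{-4}\Lambda_0UU^\top\Lambda_0\preceq(1+a/\sigma^2)\beta^2I .$$

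For $s\le cK$ with $c$ small, we have $a\le2\sigma^2$ and $E_Q\|B\|\le2\sqrt{3m}\,\beta\le\rho/20$. Thus $Q(\|B\|>\rho)\le1/20$.

By Markov's inequality, $\beta^2\sigma^{-2}\|U\|_F^2/m\le20$ with probability at least $19/20$. On this event, Jensen's inequality gives

$$E_Q\big[\|B\|_F^2\mid U\big]\ge m\operatorname{tr}\Lambda_0\ge m^2\beta^2/21=10^5s/21.$$

A centered Gaussian vector $g$ with $E|g|^2=1$ satisfies $P(|g|^2\le\varepsilon)\le e^{1/2}Ee^{-|g|^2/(2\varepsilon)}\le\sqrt{e\varepsilon}$. So $\|B\|_F^2<s$ has conditional probability less than $1/20$. Altogether, $Q(B\text{ admissible})\ge17/20>5/6$. ∎

### 6.3 Proof of Lemma 5

**Proof** Constants in this proof do not depend on $\lambda$. Let $F_t=f(X^{(0)}_t,\dots,X^{(r-1)}_t)$ and $G_j=E[F_t(Z^{(0)}_{t-j})^\top]$. The vector $F_t$ is independent of later innovations, and of $N^{(0)}_{t+h}$ for $h\ne0$. Hence

$$C_h=\sum_{j\ge0}G_j\Psi_{j+h}^\top\qquad(h\neq0).\tag{4}$$

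Fix $j,i,l$. Write $a=(\Psi_j)_{il}$, $z=Z^{(0)}_{t-j,l}$ and $V=(X^{(k)}_{t,i})_{k<r}$, so that $(G_j)_{il}=E[f(V)z]$. Let $V^\circ$ be $V$ with $az$ removed from its zeroth entry. Then $V^\circ$ is independent of $z$. By (A1) and Rosenthal's inequality, $V$ and $V^\circ$ have bounded moments of order $2r$.

The $q$-th cumulant of $\zeta(V)$ contains the factor $\sum_k\omega^{kq}$, so it vanishes for $1\le q<r$. Only the one-block partition survives in the moment–cumulant formula, and

$$E[\zeta(V)^{r-1}z]=\operatorname{cum}(\zeta(V),\dots,\zeta(V),z)=a^{r-1}D_{ll}.$$

The remainder $u=f-\operatorname{Re}\zeta^{r-1}$ has first and second derivatives bounded by $C\lambda^{-2}(1+|x|)^r$. Since $|a|\le1$ and $r+3\le2r$, Taylor's formula gives

$$E[u(V)z]=a\,E[z^2]\,E[\partial_0u(V^\circ)]+O(\lambda^{-2}a^2)=a\,E[z^2]\,E[\partial_0u(V)]+O(\lambda^{-2}a^2).$$

Here $E[z^2]$ depends only on $l$, while $E[\partial_0u(V)]=O(\lambda^{-2})$ depends only on $i$. The first term thus multiplies $\Psi_j$ by diagonal matrices on both sides. We bound the second by the Schur test for $j=0$ and entrywise for $j\ge1$. This yields

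$$G_j=\Psi_j^{\circ(r-1)}D+E_j,\qquad\|E_0\|\le C\lambda^{-2},\qquad\|E_j\|_F\le C\lambda^{-2}\|\Psi_j\|_F .$$

By (A2) and the Schur test, $\|\Psi_0^{\circ(r-1)}-I\|\le\theta^{r-3}M^2$. For $j\ge1$ we have $\|\Psi_j^{\circ(r-1)}\|_F\le\theta^{r-2}M\rho^j\sqrt s$. For $1\le|h|\le p$, equation (4) now gives

$$\|C_h-D\Psi_h^\top\|_F\le\|G_0-D\|\sqrt s+M\sum_{j\ge1}\|G_j\|_F\le\Big(\frac{\bar\kappa M^2\theta^{r-3}}{1-\rho}+\frac C{\lambda^2}\Big)\sqrt s .$$

By (A4), this is at most $\kappa\sqrt s/(4\sqrt p)$ for large $\lambda$. In particular $\|C_h\|_F\le C\sqrt s$. By (A3), $\sum_{h=1}^p\|C_h\|_F^2\ge\frac9{16}\kappa^2s$. Since $\Psi_{-h}=0$ for $h\geq1$, also $\sum_{h=1}^p\|C_{-h}\|_F^2\le\frac1{16}\kappa^2s$. ∎

### 6.4 Proof of Theorem 4(i)

We need two variance bounds that hold for arbitrary dense mixtures of independent variables.

**Lemma 8** *Let $\xi=(\xi_\alpha)$ be a countable family of independent centered variables with $E\xi_\alpha^6\le C_0$. Let $(V_1,\dots,V_m)=A\xi\in(\mathbb R^d)^m$ with $\|A\|\le C_0$. Let $\phi\in C^2(\mathbb R^d)$ and $U=(\phi(V_i))_{i\le m}$. With $C$ depending only on $C_0$ and $d$, the following holds.*

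*(a) If $|\nabla\phi(x)|+\|\nabla^2\phi(x)\|\le C_0(1+|x|)$, then $\operatorname{Var}\langle w,U\rangle\le C|w|^2$ for every $w\in\mathbb R^m$.*

*(b) If $|\nabla\phi|+\|\nabla^2\phi\|\le C_0$, $EU=0$ and $\|A'\|\le C_0$, then $\operatorname{Var}(U^\top WA'\xi)\le C\|W\|_F^2$ for every matrix $W$.*

**Proof** Let $\xi'$ be an independent copy of $\xi$, and let $\Delta_\alpha$ denote the change caused by replacing $\xi_\alpha$ with $\xi'_\alpha$. Choose $b\ge1$, depending only on $C_0$, such that $J_\alpha=1\{|\xi_\alpha|\le b\}$ has mean at least $1/2$.

The variance of a function $H$ in the coordinate $\alpha$ is at most its mean squared deviation from its value at any fixed $\xi_\alpha$. Average this bound over $\{|\xi_\alpha|\le b\}$. The Efron–Stein inequality then gives

$$\operatorname{Var}H\le2\sum_\alpha E[J_\alpha(\Delta_\alpha H)^2].\tag{5}$$

On $\{J_\alpha=1\}$, the increment $\delta_\alpha=\xi'_\alpha-\xi_\alpha$ is bounded in modulus by $\eta_\alpha=b+|\xi_\alpha'|$, which is independent of $\xi$.

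Write $V_i=\sum_\alpha a_{i\alpha}\xi_\alpha$. Put $q_i=1+|V_i|$ in case (a) and $q_i=1$ in case (b). On $\{J_\alpha=1\}$,

$$|\Delta_\alpha U_i-\delta_\alpha\langle\nabla\phi(V_i),a_{i\alpha}\rangle|\le C\eta_\alpha^3|a_{i\alpha}|^2q_i.$$

The matrix $(|a_{i\alpha}|^2)$ has bounded operator norm by the Schur test, and so does $A$. For every vector $w$, which may depend on $\xi$, it follows that

$$\sum_\alpha E[J_\alpha\langle\Delta_\alpha U,w\rangle^2]\le C\,E\Big[\big|A^\top(w_i\nabla\phi(V_i))_i\big|^2+\sum_\alpha\Big(\sum_i|a_{i\alpha}|^2q_i|w_i|\Big)^2\Big]\le C\,E\sum_iq_i^2w_i^2.\tag{6}$$

Together with (5), this proves (a).

For (b), let $a'_\alpha$ be the columns of $A'$. Then

$$\Delta_\alpha(U^\top WA'\xi)=\langle\Delta_\alpha U,WA'\xi\rangle+\delta_\alpha\langle W^\top U,a'_\alpha\rangle+\delta_\alpha\langle\Delta_\alpha U,Wa'_\alpha\rangle .$$

In (5), the first term contributes at most $CE|WA'\xi|^2$, by (6). The second contributes at most $CE|W^\top U|^2$. The third contributes at most $C\|WA'\|_F^2$, because $|\Delta_\alpha U|\le C\eta_\alpha$. Each of these is at most $C\|W\|_F^2$; for the second we use (a) and $EU=0$. ∎

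**Proof of Theorem 4(i)** Fix $\lambda$ as in Lemma 5. We may assume that $\gamma$ exceeds a large constant. Since $s\le pM^2K$, this implies $n\ge p$ and $n\ge cT$. We first treat forward input.

*Step 1: independent blocks.* Block $k$ lies in the time window $\{5nk+1,\dots,5n(k+1)\}$, at distance more than $n$ from every time outside it. Define an ideal block by replacing all innovations outside this window with independent copies, drawn afresh for each $k$. The $4r$ ideal blocks are independent, and each has the law of the original block. We mark quantities computed from them with a tilde.

Put $\hat C_h^{g,g'}=n^{-1}\tilde F^g(\tilde Y_h^{g'})^\top$. By the identity in Remark 6,

$$\tilde S=\sum_{1\le|h|\le p}\operatorname{sgn}(h)\sum_{g,g'\in\{0,2\}}\pm\big\langle\hat C_h^{g,g'},\hat C_h^{g+1,g'+1}\big\rangle,$$

with the plus sign when $g=g'$. The two factors of each inner product are i.i.d. Their mean is $C_h$ if $g=g'$ and zero otherwise. Lemma 5 gives $E\tilde S\ge\kappa^2s$.

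Let $\xi$ collect all innovations, their copies and the measurement noise. By (A1), the array of all ideal blocks is the image of $\xi$ under a linear map of norm at most $1+M/(1-\rho)$. Apply Lemma 8(b), with $U$ consisting of the $Kn$ entries of $\tilde F^g$, to the matrix $n^{-1}I_n\otimes W$. This gives

$$\operatorname{Var}\langle\hat C_h^{g,g'},W\rangle\le C\|W\|_F^2/n\qquad\text{for all }W\in\mathbb R^{K\times K}.\tag{7}$$

The inner product of two i.i.d. vectors with mean $b$ and covariance $\Sigma$ has variance $2b^\top\Sigma b+\operatorname{tr}\Sigma^2$. Here the dimension is $K^2$, $|b|^2\le Cs$ and $\|\Sigma\|\le C/n$. Therefore

$$\operatorname{Var}\tilde S\le C\Big(\frac sn+\frac{K^2}{n^2}\Big)\le\frac{Cs^2}\gamma.\tag{8}$$

*Step 2: the actual blocks.* Each entry of $A_1^\top A_2$ or $A_3^\top A_4$ is the difference between a function of the record and the same function shifted by $10rn$ time steps. By stationarity it has mean zero. The same is true of its ideal version.

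Each such entry is also a signed sum of boundedly many expressions $\sum_{i\le K}\phi(V_i)$. Here $V_i$ collects coordinate $i$ of at most $2r$ frames, and $\phi(x,x')$ is either $f(x)f(x')$ or $xx'$. By Lemma 8(a), the entries and their ideal versions have $L^2$ norm at most $C\sqrt K$.

Only lags greater than $n$ distinguish $V$ from $\tilde V$. So $\rho^{-n}(V-\tilde V)$ is the image of $\xi$ under a linear map of bounded norm. With $\chi(x,w)=\langle\nabla\phi(x),w\rangle$, we have

$$\sum_i\big(\phi(V_i)-\phi(\tilde V_i)\big)=\rho^n\int_0^1\sum_i\chi\big(\tilde V_i+u(V_i-\tilde V_i),\ \rho^{-n}(V_i-\tilde V_i)\big)\,du .$$

The second and third derivatives of $\phi$ are bounded, so Lemma 8(a) applies to $\chi$. The left side thus has standard deviation at most $C\rho^n\sqrt K$. Because the entries are centered, each differs from its ideal version by at most $C\rho^n\sqrt K$ in $L^2$. By the Cauchy–Schwarz inequality and $s\le CK$,

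$$E|S-\tilde S|\le CK\rho^n\le CK/n^2\le Cs/\gamma .$$

Combining this with (8), Chebyshev's and Markov's inequalities give

$$P(S<\kappa^2s/2)\le C/\gamma.\tag{9}$$

For backward input, the blocks are still at distance more than $n$ from the outside of their windows. The same argument applies with $C_h$ and $C_{-h}$ exchanged, and gives (9) for $-S$. ∎

### 6.5 Proof of Theorem 4(ii)

**Proof** We show that the decision is correct throughout a neighborhood of radius $c\sqrt\gamma$ of a set of probability at least $1/2$. Again we may assume that $\gamma$ is large. We treat forward input; for backward input, replace $S$ by $-S$.

*Step 1: concentration.* We use the following result (Wang and Wang, 2016; Chen et al., 2021, with explicit constants). For each sub-Gaussian constant there are $\tau_0$ and $C$ such that every law on $\mathbb R$ with that constant, once convolved with $\mathcal N(0,\tau_0^2)$, satisfies a log-Sobolev inequality with constant $C$.

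Write the record as $\mathcal A\xi\in\mathbb R^{KT}$, where $\xi$ collects the variables $Z_{t,l}$ and $N_{t,l}$. Take $\tau=\tau_0(1+M/(1-\rho))$, so that $\tau\ge\tau_0\|\mathcal A\|$. After Step 1 of the algorithm, the data vector $y$ has the law of

$$\mathcal A(\xi+\tau_0G)+(\tau^2I-\tau_0^2\mathcal A\mathcal A^\top)^{1/2}G',$$

where $G$ and $G'$ have independent standard normal entries. Apply tensorization and Herbst's argument to finite truncations of $\xi$ and pass to the limit. This gives

$$P(|\varphi(y)-E\varphi(y)|>u)\le2e^{-cu^2}\qquad\text{for every 1-Lipschitz }\varphi.\tag{10}$$

The added noise can be absorbed into $N_t$, at the price of enlarging $\mu$. With the corresponding $\lambda$, all estimates of Section 6.4 apply to the untruncated matrices $A_j(y)$ and to the statistic $S(y)$ computed from them.

*Step 2: a good set.* Let $\mathcal G$ be the set of $y$ for which

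1. $S(y)\ge\kappa^2s/2$;
2. $\|A_j\|\le L\sqrt{K+n}$ for $j=1,\dots,4$;
3. $\|A_1^\top A_2\|_F$ and $\|A_3^\top A_4\|_F$ are at most $Ln\sqrt K$;
4. $\|A_1A_3^\top\|_F$ and $\|A_2A_4^\top\|_F$ are at most $L(n\sqrt s+K\sqrt n)$.

We claim that each condition fails with probability at most $1/8$ if $L$ is a large constant. For condition 1 this is (9). Condition 3 follows from the $L^2$ bound on the entries.

For the other two, note that $E\|A_j\|_F^2$ and $E\|\tilde A_j\|_F^2$ are at most $CKn$, and that $E\|A_j-\tilde A_j\|_F^2\le CKn\rho^{2n}$. By (7), the ideal products in condition 4 have expected squared norm at most $C(n^2s+nK^2)$. The actual products differ from them by at most $CKn\rho^n\le CK$ in expected norm. This settles condition 4.

Finally, $E\tilde A_j=0$ implies $\|EA_j\|\le C\sqrt K$. The map $y\mapsto A_j(y)$ is $C$-Lipschitz. Applying (10) to $x^\top A_jx'$, with $x,x'$ in $1/4$-nets of the unit spheres, gives condition 2 by a union bound. Thus $P(y\in\mathcal G)\ge1/2$.

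*Step 3: stability.* Let $y\in\mathcal G$ and $|y'-y|\le\Delta:=c_1\sqrt\gamma$, with $c_1\le1$. Truncation of singular values is the Frobenius projection onto an operator norm ball, so it is 1-Lipschitz. The truncated matrices at $y'$ therefore have operator norm at most $L\sqrt{K+n}$ and lie within Frobenius distance $C\Delta$ of the matrices $A_j(y)$. Each product in conditions 3 and 4 changes by at most $C\Delta\sqrt{K+n}$ in Frobenius norm.

If $n\le K$, condition 3 shows that the statistic changes by at most

$$C\Big(\frac{K\Delta}n+\frac{K\Delta^2}{n^2}\Big)\le Cc_1s .$$

If $n>K$, condition 4 and the second form of $S$ show that it changes by at most

$$C\Big(\Delta\sqrt{\frac sn}+\frac{K\Delta}n+\frac{\Delta^2}n\Big)\le Cc_1s .$$

For small $c_1$, the algorithm therefore returns "forward" at $y'$.

The function $\operatorname{dist}(\cdot,\mathcal G)$ is 1-Lipschitz and vanishes with probability at least $1/2$. By (10), its mean is at most $C$. Applying (10) once more, it is at least $\Delta$ with probability at most $2e^{-c\gamma}$. ∎

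### 6.6 Proof of Proposition 7

**Proof** We call the $T$ values of one coordinate a *row*. Every row has the same reversible law $\pi$, that of $T$ i.i.d. sums of three signs. Every point in the support of $\pi$ has mass at least $8^{-T}$.

*Pairs of rows carry no direction.* Two rows of (3) at the same level form an i.i.d. sequence of pairs, which is reversible. Otherwise their levels are $k$ and $k+1$ for some $k$. Then the pairs $(X_t^{k,e},X_{t+1}^{k+1,e'})$ are i.i.d. over $t$, with the law of

$$(\epsilon_0+\epsilon_1+\epsilon_2,\ e'\epsilon_0+\epsilon_3+\epsilon_4)$$

for independent signs $\epsilon_i$. This law is exchangeable. Reversing time therefore has the same effect on the law of the two rows as swapping them.

Let $Q$ be the law of the six rows in uniformly random order, and let $Q'$ be its time reversal. We have shown that $Q$ and $Q'$ have the same two-row marginals. Hence the symmetric function $H=d(Q-Q')/d\pi^{\otimes6}$ has conditional mean zero under $\pi^{\otimes 6}$ given any two rows. Moreover, $|H|\le8^{6T}$.

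*Lower bound.* Shuffle these six rows among the $m\ge K/2$ filler rows. Replacing $Q$ by $Q'$ changes the density with respect to $\pi^{\otimes(m+6)}$ by the average of $H$ over all sets of six rows. Two terms of this average are orthogonal unless the sets share at least three rows. This happens for a fraction $O(m^{-3})$ of all pairs of sets. By the Cauchy–Schwarz inequality, the replacement costs at most $C8^{6T}K^{-3/2}$ in total variation.

Shuffling in the other, independent copies of (3) cannot increase this distance. Reversing the copies one at a time, we find that the uniform mixture over $\mathcal E_K$ is within $C8^{6T}K^{-1/2}$ of its time reversal. The lower bound follows.

*Upper bound.* Consider the cumulants

$$\operatorname{cum}(y_{t,i},\,y_{t,i},\,y_{t+1,j},\,y_{t+1,j'}),\qquad j\ne j'.$$

For forward input, the value is $2$ when $i$ lies at some level of a copy of (3) and $j,j'$ form the next level. For backward input all these cumulants vanish, since an innovation that occurs in two coordinates of $X_t$ does not occur in $X_{t+1}$.

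The process is bounded and 1-dependent. Apply Hoeffding's inequality to the empirical moments along every third time point, and take a union bound. All these cumulants are then estimated with error less than $1$, except with probability $CK^3e^{-cT}$. On that event, the input is forward exactly when some estimate exceeds $1$. ∎

## 7. Discussion and future work

Finding the direction of a non-Gaussian time series is much easier than fitting it. For contractive VAR(1) processes with independent noise coordinates and a fixed signal per coordinate, the number of frames needed does not grow with the dimension. At high confidence it even decreases.

The results have three limitations. First, the constants are not optimized and deteriorate as the noise approaches a Gaussian law or $\theta$ approaches one. We report no experiments and do not claim that Algorithm 1 is competitive as it stands. Second, the matching lower bound is proved only for noise with a Gaussian convolution factor and for $s\le cK$. Third, (A2) ties the innovations to the observed coordinates, whereas the identifiability results of Bauer et al. (2016) allow arbitrary noise vectors. Proposition 7 shows that some such condition is needed for a dimension-free bound. We do not know whether a power of $\log K$ frames suffices for all uniformly stable VAR(1) processes with i.i.d. non-Gaussian noise coordinates and signal proportional to $K$.

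## References

- S. Bauer, B. Schölkopf and J. Peters. The arrow of time in multivariate time series. *ICML*, 2016. arXiv:1603.00784.
- A. Bhandari. Measuring the arrow of time: identification, estimation, and inference for directional structure in multivariate time series. arXiv:2608.13431, 2026.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2013.
- K.-S. Chan, L.-H. Ho and H. Tong. A note on time-reversibility of multivariate linear processes. *Biometrika* 93, 2006.
- H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.* 281, 2021.
- G. B. Giannakis. Cumulants: a powerful tool in signal processing. *Proc. IEEE* 75, 1987.
- I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 1975.
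- A. Hyvärinen and S. M. Smith. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *JMLR* 14, 2013.
- D. Janzing, P. O. Hoyer and B. Schölkopf. Telling cause from effect based on high-dimensional observations. *ICML*, 2010.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Z. Li, C. Lam, J. Yao and Q. Yao. On testing for high-dimensional white noise. *Ann. Statist.* 47, 2019.
- J. Marcinkiewicz. Sur une propriété de la loi de Gauß. *Math. Z.* 44, 1939.
- S. Oh, S. Han and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.
- J. Peters, D. Janzing, A. Gretton and B. Schölkopf. Detecting the direction of causal time series. *ICML*, 2009.
- L. C. Pickup, Z. Pan, D. Wei, Y. Shih, C. Zhang, A. Zisserman, B. Schölkopf and W. T. Freeman. Seeing the arrow of time. *CVPR*, 2014.
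- J. B. Ramsey and P. Rothman. Time irreversibility and business cycle asymmetry. *J. Money Credit Bank.* 28, 1996.
- O. Shalvi and E. Weinstein. Super-exponential methods for blind deconvolution. *IEEE Trans. Inform. Theory* 39, 1993.
- F.-Y. Wang and J. Wang. Functional inequalities for convolution probability measures. *Ann. Inst. H. Poincaré Probab. Statist.* 52, 2016.
- R. Wang and X. Shao. Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48, 2020.
- Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107, 2020.
- G. Weiss. Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 1975.
- J. Zscheischler, D. Janzing and K. Zhang. Testing whether linear equations are causal: a free probability theory approach. *UAI*, 2011.
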